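\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xp}{\mathrm{x}}
\newcommand{\yp}{\mathrm{y}}
\newcommand{\zp}{\mathrm{z}}
\newcommand{\upa}{\mathrm{u}}
\newcommand{\vp}{\mathrm{v}}
\newcommand{\avg}{\operatorname{avg}_p}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Parametric Rates for Structured and Localized Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

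\begin{abstract}
Eboli et al.\ showed that a patch-based restoration method has excess risk of order $N^{-1/4}$, where $N$ is an effective number of training patches. We improve this guarantee in two ways. First, when the noise has a known density, we weight the training patches by their likelihood and obtain the rate $N^{-1/2}$ for every loss in their class, with no smoothness assumption on the images. The rate becomes $N^{-1}$ for the squared loss and, under a density condition, for the non-smooth Euclidean loss. Unknown noise and failure of locality enter through additive terms. Second, with no model for the noise, we show that their own estimator converges at the rate $N^{-1/2}$ for these two losses. Lower bounds show that all these exponents are optimal. For every non-injective operator acting on disjoint patches with Gaussian noise, they also determine how the minimax risk depends on the singular values and the noise level.
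\end{abstract}

\section{Introduction}

A handful of photographs contains hundreds of thousands of small patches, which is why restoration methods that learn from patches can be trained on very few images. Their task is to recover a clean image $x$ from
\begin{equation}\label{eq:model}
y=Bx+\varepsilon,
\end{equation}
where $B$ is a known linear operator (a blur, a mask, a downsampling) and $\varepsilon$ is noise. Eboli, Nowak-Vila, Sun, Bach, Ponce and Rudi \cite{eboli} gave a statistical analysis of one such method. It minimizes a weighted sum of distances to clean training patches under the constraint $\|y-Bx\|\le\sigma$, with weights given by kernel ridge regression (KRR). For $m$ patches drawn from $n$ images with $|P|$ patches each, their main theorem bounds the excess risk by
\begin{equation}\label{eq:old}
C\,c_{B,\sigma}^{1/2}\,N_q^{-1/4},\qquad \frac1{N_q}=\frac1m+\frac{1+q}{n|P|}.
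\end{equation}
Here $q$ measures the correlation between degraded patches, and $c_{B,\sigma}\le1$ is the expected relative diameter of the constraint set.

There are two sources of slack in \eqref{eq:old}. The weights learn the effect of the noise by regression, although \eqref{eq:model} already describes it. Moreover, the analysis ignores the curvature of the risk, which is present even for the Euclidean loss. We remove both. Our results are the following.
\begin{itemize}
\item For likelihood weights, we prove the bound $C c_{B,\sigma}^{1/2}(\Lambda/N)^{1/2}$ for all losses of \cite{eboli}, and the bound $C\Lambda/N$ for the squared loss and, under a density condition, the Euclidean loss (Theorem~\ref{th:main}). Here $N$ is an effective sample size and $\Lambda$ is explicit in $B$ and the noise. The operator is arbitrary, and the patches may overlap and be dependent.
\item For the KRR estimator, under the regularity assumption of \cite{eboli}, we improve $N_q^{-1/4}$ to $N_q^{-1/2}$ for the squared and Euclidean losses, the two losses implemented there (Theorem~\ref{th:krr}).
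\item We prove matching lower bounds (Theorem~\ref{th:lower} and Proposition~\ref{pr:two}). They also show that $q$ alone cannot control the risk: some condition on the dependence between \emph{clean} patches is needed, in \eqref{eq:old} as well as here.
\end{itemize}

\textbf{Related work.} Three lines of research are close to this paper.

\textit{Structured prediction.} The bound \eqref{eq:old} builds on the least-squares surrogate of \cite{crr16} and its localized version \cite{cbr19}. Source, capacity and output regularity conditions give better exponents \cite{crr20,brogat}, but these analyses use a linear comparison inequality and do not go beyond $1/2$. Faster rates are known for finite output spaces under margin conditions \cite{cabannes}. Recent minimax bounds for spatially dependent data concern classification \cite{young}, and also use blocks of dependent sites for the lower bound.

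\textit{Likelihood-weighted patches.} The weights that we use are not new. Levin and Nadler \cite{levin} used them to estimate the optimal denoising error and analyzed them asymptotically. They were identified with self-normalized importance sampling in \cite{niknejad}, and they describe the output of trained convolutional networks in \cite{nguyen}. For independent samples and one bounded test function, the mean squared error of importance sampling is $O(1/m)$ \cite[Theorem~2.1]{agapiou}. The parametric rate for a single patch, independent data and the squared loss is therefore essentially known, and our Lemma~\ref{lm:lik} starts from that argument. We add a guarantee for the constrained whole-image estimator with general losses, dependent patches and estimated noise, together with lower bounds. The constant $\Lambda$ is the Shtarkov integral of universal coding \cite{shtarkov}.

\textit{Geometric medians.} It is classical that the expected Euclidean distance is curved unless the distribution concentrates near a line; see \cite{minsker} for quantitative forms. Conditional medians with nonnegative kernel weights and independent data are studied in \cite{cardot,schotz}. Our setting has coupled patches, weights that may be negative, and only second-moment control of the dependence. Lemma~\ref{lm:modulus} handles these without a logarithmic loss in the rate.

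\section{Proposed framework}

Let $\X=[-1,1]^M$ be the set of clean images, and let the degraded images lie in $\R^{M'}$. For $p$ in a finite set $P$, the patches $x_p\in[\X]=[-1,1]^D$ and $y_p\in\R^d$ are subvectors of $x$ and $y$. We write $u_p=(Bx)_p$ for the noiseless degraded patch, use upright letters for generic patches, and abbreviate $|P|^{-1}\sum_{p\in P}$ by $\avg$. We assume that each pixel lies in at most $4D|P|/M$ patches. This holds for tilings, and for all sliding windows of an image whose sides are at least twice those of a patch.

Given a loss $\ell$ between patches, the risk of a restoration map $\mathbf x$ is $\mathcal E(\mathbf x)=\E\avg\ell(\mathbf x(y)_p,x_p)$. Restorations are required to lie in the compact convex set
\[
\Cset(y)=\bigl\{x\in\X:\ \|y-Bx\|\le\max(\sigma,\operatorname{dist}(y,B\X))\bigr\},\qquad \sigma\in[0,\infty].
\]
This is the constraint set of \cite{eboli} whenever the latter is nonempty. Let $\mathbf x^\star$ minimize $\mathcal E$ under this constraint. The excess risk of an estimator is $\Risk=\E\,\mathcal E(\widehat{\mathbf x})-\mathcal E(\mathbf x^\star)$. The size of the constraint set is measured by
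\[
c(y)=\frac{\diam\Cset(y)}{\diam\X},\qquad c_a=\bigl(\E\,c(y)^{2a}\bigr)^{1/2},\qquad 0<a\le1.
\]
Thus $c_{1/2}$ is exactly the factor $c_{B,\sigma}^{1/2}$ of \eqref{eq:old}, and $c_a\le c_{1/2}$ for $a\ge1/2$.

For a signed measure $\nu$ on $[\X]$, we write $\nu(\phi)=\int\phi\,d\nu$, and $\|\nu\|_1$ is its total variation norm. We denote by $\omega$ the uniform probability measure on $[\X]$, and by $\|\nu\|_2$ the $L^2(\omega)$ norm of $d\nu/d\omega$ (infinite if there is no density).

\subsection{Local priors}

Let $\nu_p^y$ be the law of $x_p$ given the whole image $y$. Let $\pi_{\yp}$ be the law of $x_p$ given $y_p=\yp$ when $p$ is drawn uniformly from $P$. The \emph{between-locality} assumption of \cite{cbr19,eboli} says that $\nu_p^y=\pi_{y_p}$ almost surely for all $p$. Our main theorem does not require it, and involves instead the defect
\[
\eta^2=\avg\E\|\nu_p^y-\pi_{y_p}\|_1^2 .
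\]

To measure the dependence between patches, let $\tau\ge1$ be such that, for all bounded measurable $\phi$,
\begin{equation}\label{eq:tau}
\Var\Bigl(\sum_p\phi(x_p,u_p)\Bigr)\le\tau\sum_p\E\,\phi(x_p,u_p)^2,
\qquad\text{and set}\qquad \frac1N=\frac1m+\frac{\tau}{n|P|}.
\end{equation}
The value $\tau=|P|$ is always admissible. If each pair $(x_p,u_p)$ is independent of all but $t$ of the others, one can take $\tau=t+1$, whatever the size of the image.

\subsection{Construction of the estimator}

We draw $n$ independent pairs of images, and then $m$ independent uniform indices in $\{1,\dots,n\}\times P$. This gives triples $(\xp^{(i)},\upa^{(i)},\yp^{(i)})$, where $\upa^{(i)}$ is computed by applying $B$ to the clean training image. As in \cite{eboli}, the estimator is any measurable selection
\begin{equation}\label{eq:est}
\widehat{\mathbf x}(y)\in\argmin_{x\in\Cset(y)}\ \avg\sum_{i=1}^m\alpha_i(y_p)\,\ell(x_p,\xp^{(i)}).
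\end{equation}

\textbf{Likelihood weights.} Let $\tilde f$ be a probability density on $\R^d$ that models the noise in a patch. It may depend on the training data. We set
\begin{equation}\label{eq:lik}
\alpha_i(\yp)=\frac{\tilde f(\yp-\upa^{(i)})}{\sum_{j=1}^m\tilde f(\yp-\upa^{(j)})},
\end{equation}
and $\alpha_i=1/m$ if the denominator vanishes. These are Nadaraya--Watson weights whose kernel is the noise density and whose centers are the \emph{noiseless} patches.

\textbf{Kernel ridge regression.} Let $k$ be a measurable kernel on $\R^d$ with separable reproducing kernel Hilbert space $\G$, normalized so that $\sup_{\yp}k(\yp,\yp)=1$. With $K_{ij}=k(\yp^{(i)},\yp^{(j)})$, the weights analyzed in \cite{eboli} are
\begin{equation}\label{eq:krr}
\alpha(\yp)=(K+m\lambda I)^{-1}\bigl(k(\yp,\yp^{(i)})\bigr)_{i=1}^m .
\end{equation}
The constant in \eqref{eq:old} is $q=|P|^{-1}\sum_{p,p'}\E[k(y_p,y_{p'})^2-k(y_p,y'_{p'})^2]$, where $y'$ is an independent copy of $y$.

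\section{Statistical Guarantees}

We give upper bounds for the two choices of weights, and then lower bounds. The proofs are in the appendix.

\textbf{Assumptions on the loss.} The loss is measurable, and continuous in its first argument. It has \emph{order} $a\in(0,1)$ if $\sup_{\xp}\|\ell(\cdot,\xp)\|_{W_2^\beta([\X])}<\infty$ for $\beta=D/2+a$. It has order $1$ if this holds for some $\beta>D/2+1$. The assumption of \cite{eboli} is order $1/2$. We call the problem \emph{curved} in each of two cases:
\begin{itemize}
\item[(S)] $\ell$ has order $1$, and all the functions $\ell(\cdot,\xp)$ are $\kappa$-strongly convex for some $\kappa>0$. The squared loss $\|\zp-\xp\|^2$ is an example.
\item[(E)] $\ell(\zp,\xp)=\|\zp-\xp\|$, $D\ge2$, and $\|\nu_p^y\|_2\le A$ almost surely for all $p$.
\end{itemize}

\textbf{Assumption on the noise.} Model \eqref{eq:model} holds, $\varepsilon$ is independent of $x$, and all the patches $\varepsilon_p$ have the same density $f$. Given a set $U$ that contains every $u_p$ almost surely, we define
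\[
\bar f(\yp)=\sup_{\upa\in U}f(\yp-\upa),\qquad \Lambda=\int_{\R^d}\bar f(\yp)\,d\yp,
\]
replacing $\bar f$ by a measurable majorant if necessary. One may always take $U=\{(Bx)_p:x\in\X,\,p\in P\}$, and then $\Lambda$ does not depend on the law of the images. Finally, let $h^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$.

\begin{theorem}[Generalization bound]\label{th:main}
Let the noise satisfy the assumption above, use the weights \eqref{eq:lik}, and put
\[
\xi^2=\min\Bigl\{1,\ \frac{\Lambda}{N}+\eta^2+\E\,h^2(f,\tilde f)\Bigr\}.
\]
\begin{itemize}
\item[(a)] If $\ell$ has order $a$, then $\Risk\le C\,c_a\,\xi$.
\item[(b)] If the problem is curved, then $\Risk\le C\min\{c_1\xi,\ \xi^2\}$.
\item[(c)] Let $\ell$ be the Euclidean loss with $D\ge2$, let between-locality hold, and let $\tilde f=f$ be the density of $\mathcal N(0,s^2I)$. If the law of a uniformly chosen clean patch has $\|\cdot\|_2$ norm at most $A_0$, then $\Risk\le C'/N$.
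\end{itemize}
The constant $C$ depends only on $D$ and on the constants in the assumptions on the loss, including $A$ in case (E). The constant $C'$ depends only on $D$, $d$, $A_0$ and $\sup_{\upa\in U}\|\upa\|/s$.
\end{theorem}

In particular, with between-locality and known noise, every loss covered by \eqref{eq:old} satisfies
\[
\Risk\le C\,c_{B,\sigma}^{1/2}\,\Lambda^{1/2}\Bigl(\frac1m+\frac\tau{n|P|}\Bigr)^{1/2}.
\]
The assumption on the noise replaces the assumption of \cite{eboli} that the conditional density of $\xp$ given $\yp$ lies in a Sobolev space on $[\X]\times\R^d$. That assumption excludes Gaussian noise. Indeed, $\|\pi_{\yp}\|_2\ge1$ for each $\yp$, so square integrability in $\yp$ fails when the degraded patches have a positive density on $\R^d$.

The next result uses no model for the noise and concerns the original estimator.

\textbf{Assumption on the target distribution.} Between-locality holds, and $\yp\mapsto d\pi_{\yp}/d\omega$ agrees almost surely with an element of $\G\otimes L^2(\omega)$ of norm at most $A$. Moreover, for almost every $y$ and all bounded measurable $\phi_p$,
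\begin{equation}\label{eq:tau0}
\Var\Bigl(\sum_p\phi_p(x_p)\Bigm| y\Bigr)\le\tau_0\sum_p\E[\phi_p(x_p)^2\mid y].
\end{equation}
The regularity required here follows from that of \cite{eboli}, where the density belongs to $W_2^t([\X]\times\R^d)\subseteq W_2^t(\R^d)\otimes L^2(\omega)$ and $W_2^t(\R^d)\subseteq\G$. Condition \eqref{eq:tau0} holds with $\tau_0=1$ when the clean patches are independent given $y$, which is the graphical model by which \cite{cbr19} describes between-locality. It is not stated in \cite{eboli}, but Proposition~\ref{pr:two} shows that \eqref{eq:old} needs a condition of this kind.

\begin{theorem}[Fast rate for KRR]\label{th:krr}
Let the target distribution satisfy the assumption above, and use the weights \eqref{eq:krr} with $\frac12N_q^{-1/2}\le\lambda\le N_q^{-1/2}$. If $\ell$ has order $a$, then $\Risk\le Cc_aN_q^{-1/4}$. If $\ell$ satisfies (S), or is the Euclidean loss with $D\ge2$, then
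\[
\Risk\le C\min\bigl\{c_1N_q^{-1/4},\ N_q^{-1/2}\bigr\}.
\]
The constant $C$ depends only on $D$, $\ell$, $A$ and $\tau_0$.
\end{theorem}

The value of $\lambda$ chosen in \cite{eboli} lies in this range whenever $m\le n|P|$.

In the lower bounds the patches tile the image. An estimator is any measurable rule that maps the $m$ sampled triples and a test image $y$ to a point of $\Cset(y)$.

\begin{theorem}[Lower bound]\label{th:lower}
Let $y_p=B_0x_p+\varepsilon_p$, where $B_0\in\R^{d\times D}$ has a nontrivial kernel and nonzero singular values $b_j$. Let $\varepsilon\sim\mathcal N(0,s^2I)$ and $\sigma^2\ge4s^2d|P|$. Fix a ball $\mathcal B\subseteq[\X]$ of radius $2r$, put $\Lambda_0=\prod_j(1+rb_j/s)$, and let $1\le\tau\le1+|P|/\Lambda_0$. Let $\mathcal P$ be the set of laws of $x$ that have all patches in $\mathcal B$ and satisfy between-locality and \eqref{eq:tau}. Then $\Lambda\le2^D\Lambda_0$ for $U=B_0\mathcal B$, and there is $c=c(D,d)>0$ such that the following hold.
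\begin{itemize}
\item[(a)] For each $a\in(0,1)$ there is a loss of order $a$, with Sobolev norm bounded in terms of $D$ and $a$ only, for which every estimator has $\sup_{\mathcal P}\Risk\ge c\,r^a\min\{1,\Lambda_0/N\}^{1/2}$.
\item[(b)] For the squared loss, every estimator has $\sup_{\mathcal P}\Risk\ge c\,r^2\min\{1,\Lambda_0/N\}$.
\item[(c)] Suppose that $B_0$ averages the pixels over the blocks of a partition of the patch, that $\mathcal B$ has center $(1-2r)\mathbf 1$, that $s\le r$ and that $\sigma^2=4s^2d|P|$. Then $c_a\le C(D,d)\,r^a$ on $\mathcal P$.
\end{itemize}
\end{theorem}

\begin{proposition}[Lower bounds for the Euclidean loss]\label{pr:two}
Let $\ell$ be the Euclidean loss, $D\ge2$ and $B=0$. There is $c=c(D)>0$ with the following properties.
\begin{itemize}
\item[(a)] Let the noise have independent identically distributed entries, and let the integer $\tau$ divide $|P|$. There are two laws of $x$ that satisfy between-locality, \eqref{eq:tau} and $q\le1$, for which $\pi_{\yp}$ has an affine density bounded by $2$ and independent of $\yp$, and such that every estimator has $\Risk\ge c/N$ for one of them.
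\item[(b)] Let $\dim\G\ge2$, $m\ge n^2$ and $|P|\ge n$. There are two laws of $(x,y)$ that satisfy the assumption of Theorem~\ref{th:krr}, with $\tau_0=1$ and $A$ depending only on $k$, such that every estimator has $\Risk\ge cN_q^{-1/2}$ for one of them.
\end{itemize}
\end{proposition}

\textbf{Effect of patch correlation.} When $\tau$ is bounded and $m\ge n|P|$, the statistical term $\Lambda/N$ is of order $\Lambda/(n|P|)$, even for one training image. The constant $\tau$ is more demanding than $q$, since it involves the clean patches and all test functions. It cannot be replaced by $q$. To see this, take $\tau=|P|$ and bounded noise in Proposition~\ref{pr:two}(a). The conditional density then extends smoothly, with compact support in $\yp$, and $\Risk\ge c/n$. Yet \eqref{eq:old} tends to zero as $m,|P|\to\infty$ with $n$ fixed.

\textbf{Effect of the fitting term.} The factor $c_{B,\sigma}^{1/2}$ is preserved, and it improves to $c_a$ for smoother losses. By parts (a) and (c) of Theorem~\ref{th:lower}, the whole product $c_a\min\{1,\Lambda/N\}^{1/2}$ is attained, up to a constant, by a downsampling problem for each $a<1$.

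\textbf{Effect of the noise.} Suppose that the entries of $\varepsilon$ are independent with a bounded unimodal density $f_1$, and that the rows of $B$ have $\ell_1$ norm at most $b$. Lemma~\ref{lm:Lambda} then gives $\Lambda\le(1+2b\|f_1\|_\infty)^d$. For Gaussian noise of level $s$, $\Lambda$ is also at most $2^d$ times the number of balls of radius $s$ needed to cover $U$. The estimator does not use $U$, so it adapts to patches that lie near a low-dimensional set.

The constant $\Lambda$ is large when the noise is small, and this is unavoidable. Take $r=1/2$ in Theorem~\ref{th:lower} and $U=B_0[\X]$ in Theorem~\ref{th:main}. Over all laws that satisfy between-locality and \eqref{eq:tau}, the minimax excess risk for the squared loss is then
\[
\min\Bigl\{1,\ \Bigl(\frac1m+\frac\tau{n|P|}\Bigr)\prod_j\Bigl(1+\frac{b_j}{s}\Bigr)\Bigr\}
\]
up to factors that depend only on $D$ and $d$. For the worst loss of order $1/2$ with bounded Sobolev norm, it is the square root of this quantity.

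\textbf{Unknown noise.} When the noise has independent identically distributed entries, the training residuals $y-Bx$ are $nM'$ independent draws from $f_1$. We can take $\tilde f=\tilde f_1^{\otimes d}$ for an estimate $\tilde f_1$, and $h^2(f,\tilde f)\le d\,h^2(f_1,\tilde f_1)$.

For centered Gaussian noise, let $\hat s^2$ be the mean squared residual. Then $h^2(f_1,\tilde f_1)\le2(\hat s^2/s^2-1)^2$, so $\E h^2(f,\tilde f)\le4d/(nM')$. For an arbitrary log-concave $f_1$, we use the log-concave maximum likelihood estimator. Kim and Samworth \cite{kim} proved that its expected squared Hellinger error from $t$ draws is $O(t^{-4/5})$, uniformly over log-concave densities on $\R$. Under between-locality, Theorem~\ref{th:main} then holds with $\xi^2\le\Lambda/N+Cd(nM')^{-4/5}$.

\section{Algorithm}

The weights \eqref{eq:lik} need $m$ evaluations of $\tilde f$ per patch, and no kernel matrix or regularization parameter. They are nonnegative, so \eqref{eq:est} is a convex program for every training set when $\ell$ is convex. Its penalized form is the Nadaraya--Watson energy for which \cite{eboli} gives solvers.

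The proof of Theorem~\ref{th:comp} covers three variations. If \eqref{eq:est} is solved to accuracy $t$ in objective value, the bounds increase by at most $2t$. If the constraint is replaced by a penalty $\frac\gamma2\|y-Bx\|^2$ on $\X$, added to both the energy and the risk, the bounds $C\xi^2$ and $CN_q^{-1/2}$ hold uniformly in $\gamma\ge0$. Finally, if $\nu_p^y$ is replaced by $\pi_{y_p}$ in the definition of the risk, Theorem~\ref{th:main} holds with $\eta=0$. So for the squared loss and known noise, $\widehat{\mathbf x}$ approaches the ideal patch-based restoration with mean squared patch error $C\Lambda/N$, with no locality assumption.

\section{Conclusion}

Once the noise model is used in the weights, learning a patch regularizer is a problem with parametric rates. Curvature squares the rate, both for these weights and for KRR. Our constants depend on the patch size, and Theorem~\ref{th:lower} covers disjoint patches and non-injective operators. We do not determine the sharp dependence on $B$ for invertible blurs or overlapping patches.

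\section{Broader impact}

This work is theoretical and reports no experiments. Its guarantees are averages over images and do not certify the details of any single restoration.

\appendix
\section*{Organization of the Appendix}

Appendix~\ref{app:upper} proves the upper bounds. It gives the comparison inequalities, the properties of the losses, the analysis of the two families of weights, and the proofs of Theorems~\ref{th:main} and~\ref{th:krr}. Appendix~\ref{app:lower} proves the lower bounds by the methods of Assouad and Le Cam \cite{tsybakov}. Throughout, $R=2\sqrt D$ is the diameter of $[\X]$, $\sgn(0)=1$, and constants may change from line to line.

\section{Theoretical Analysis of the Estimator}\label{app:upper}

\subsection{Comparison Inequality}

For a test image $y$, independent of the training data, write $\nu_p=\nu_p^y$, $\hat\nu_p=\sum_i\alpha_i(y_p)\delta_{\xp^{(i)}}$, $x^\star=\mathbf x^\star(y)$ and $\hat x=\widehat{\mathbf x}(y)$. Then $x^\star$ and $\hat x$ minimize, respectively,
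\[
F(x)=\avg\nu_p(\ell(x_p,\cdot))\qquad\text{and}\qquad \widehat F(x)=\avg\hat\nu_p(\ell(x_p,\cdot))
\]
over $\Cset(y)$, and $\Risk=\E[F(\hat x)-F(x^\star)]$.

If $\ell$ has order $a$, the Sobolev embedding $W_2^\beta([\X])\subset C^{0,a}([\X])$ gives
\begin{equation}\label{eq:holder}
|\ell(\zp,\xp)-\ell(\zp',\xp)|\le C\|\zp-\zp'\|^a.
\end{equation}
The Euclidean loss satisfies \eqref{eq:holder} with $a=1$, and we use $a=1$ in all statements specific to this loss. For a signed measure $Z$, define
\[
\Gamma_p(Z)=\sup_{\zp\in[\X],\ \zp\ne x_p^\star}\frac{|Z(\ell(\zp,\cdot)-\ell(x_p^\star,\cdot))|}{\|\zp-x_p^\star\|^a},\qquad \Gamma_p=\Gamma_p(\hat\nu_p-\nu_p).
\]
Only increments from $x_p^\star$ appear, and this point does not depend on the training data.

\begin{theorem}[Comparison inequality]\label{th:comp}
Under \eqref{eq:holder},
\begin{equation}\label{eq:slow}
\Risk\le C c_a\min\bigl\{1,(\avg\E\,\Gamma_p^2)^{1/2}\bigr\}.
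\end{equation}
If moreover $a=1$ and each function $\zp\mapsto\nu_p(\ell(\zp,\cdot))$ is $\kappa_p$-strongly convex on $[\X]$, where $\kappa_p>0$ may depend on $y$, then
\begin{equation}\label{eq:fast}
\Risk\le2\avg\E[\Gamma_p^2/\kappa_p].
\end{equation}
\end{theorem}

\begin{proof}
Put $\Delta=F(\hat x)-F(x^\star)$ and $h=\hat x-x^\star$. Since $\widehat F(\hat x)\le\widehat F(x^\star)$,
\begin{equation}\label{eq:basic}
\Delta\le(\widehat F-F)(x^\star)-(\widehat F-F)(\hat x)\le\avg\Gamma_p\|h_p\|^a .
\end{equation}
The overlap condition and $\diam\X=2\sqrt M$ give $\avg\|h_p\|^2\le4D\|h\|^2/M\le16D\,c(y)^2$. By concavity, $\E\avg\|h_p\|^{2a}\le(16D)^ac_a^2$. Applying the Cauchy--Schwarz inequality to \eqref{eq:basic}, and also to the direct bound $\Delta\le C\avg\|h_p\|^a$, gives \eqref{eq:slow}.

For \eqref{eq:fast}, the function $t\mapsto F(x^\star+th)$ on $[0,1]$ is strongly convex with modulus $\avg\kappa_p\|h_p\|^2$. It is minimal at $0$, because $\Cset(y)$ is convex. Hence $\Delta\ge\frac12\avg\kappa_p\|h_p\|^2$. Then \eqref{eq:basic} gives $\Delta\le(2\avg\Gamma_p^2/\kappa_p)^{1/2}\Delta^{1/2}$, and the claim follows.
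\end{proof}

\subsection{Properties of the Losses}

\begin{lemma}[Curvature]\label{lm:curv}
Let $D\ge2$, and let $\nu$ be a probability measure on $[\X]$ with $\|\nu\|_2\le A$. Then $\zp\mapsto\int\|\zp-\xp\|\,d\nu(\xp)$ is $c(D)A^{-4/(D-1)}$-strongly convex on $[\X]$.
\end{lemma}

\begin{proof}
Fix a line, and let $g(\xp)$ be the distance from $\xp$ to it. If $g(\xp)>0$, the second derivative of $\|\zp-\xp\|$ along the line is $g(\xp)^2/\|\zp-\xp\|^3$, which is at least $g(\xp)^2/R^3$ inside the cube. If $g(\xp)=0$, the function is still convex. So the integral is $\nu(g^2)/R^3$-strongly convex along the line.

The set $\{g\le t\}\cap[\X]$ lies in a cylinder of radius $t$ and length $R$, so $\omega(g\le t)\le Ct^{D-1}$. By Cauchy--Schwarz, $\nu(g\le t)\le A(Ct^{D-1})^{1/2}$. This equals $1/2$ for $t=(4CA^2)^{-1/(D-1)}$, and for this value $\nu(g^2)\ge t^2/2$.
\end{proof}

We treat both families of weights through one decomposition. Let $\F$ be a $\sigma$-field for which the test image $y$ is measurable. A \emph{splitting} is a decomposition $\hat\nu_p-\nu_p=Z_p+T_p$ into finite signed measures, together with $\F$-measurable numbers $v_p\ge0$ and probability measures $\bar\nu_p$, such that
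\begin{equation}\label{eq:split}
\E[Z_p(\phi)^2\mid\F]\le v_p\,\bar\nu_p(\phi^2)
\end{equation}
for all bounded measurable $\phi$, which may depend on $\F$. We set $e_p=v_p+\E[\|T_p\|_1^2\mid\F]$.

\begin{lemma}[Increments]\label{lm:modulus}
Suppose that a splitting is given.
\begin{itemize}
\item[(i)] If $\ell$ has order $a$, then $\E[\Gamma_p^2\mid\F]\le Ce_p$.
\item[(ii)] If $\ell$ is the Euclidean loss and $\|\bar\nu_p\|_2\le A_p$ for an $\F$-measurable $A_p$, then, with $a=1$, $\E[\Gamma_p^2\mid\F]\le C(1+\log A_p)\,e_p$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:holder}, $\Gamma_p\le\Gamma_p(Z_p)+C\|T_p\|_1$. It remains to bound $\Gamma_p(Z_p)$.

(i) Let $(\psi_j)$ be an orthonormal basis of $\mathcal H=W_2^\beta([\X])$, and put $\phi_j(\xp)=\langle\ell(\cdot,\xp),\psi_j\rangle_{\mathcal H}$. These functions are bounded. They are measurable because point evaluations span a dense subspace of $\mathcal H$. By the Sobolev embedding,
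\[
\Gamma_p(Z_p)^2\le C\Bigl\|\int\ell(\cdot,\xp)\,dZ_p(\xp)\Bigr\|_{\mathcal H}^2=C\sum_jZ_p(\phi_j)^2 .
\]
By \eqref{eq:split}, the conditional expectation of the last sum is at most $v_p\sup_{\xp}\|\ell(\cdot,\xp)\|_{\mathcal H}^2$.

(ii) We reduce to one dimension. Let $\varsigma$ be the uniform probability measure on the unit sphere, so that $\|\zp\|=\gamma_D\int|\langle\theta,\zp\rangle|\,d\varsigma(\theta)$ for a constant $\gamma_D$. For a unit vector $\theta$, put $w_\theta(\xp)=\langle\theta,\xp-x_p^\star\rangle$ and
\[
G_\theta(t)=Z_p\bigl(\sgn(w_\theta-t)\bigr),\qquad
I_\theta=\int_{-R}^R\bigl(G_\theta(t)-G_\theta(0)\bigr)^2\frac{dt}{|t|}.
\]
For real $w$ and $b$ we have $|w-b|-|w|=-\int_0^b\sgn(w-t)\,dt$. By Fubini's theorem,
\[
Z_p\bigl(\|\zp-\cdot\|-\|x_p^\star-\cdot\|\bigr)=-\gamma_D\int\!\!\int_0^{w_\theta(\zp)}G_\theta(t)\,dt\,d\varsigma(\theta).
\]
For $|b|\le R$, the Cauchy--Schwarz inequality with weight $|t|$ gives $|\int_0^bG_\theta|\le|b|\,(|G_\theta(0)|+I_\theta^{1/2})$. Since $|w_\theta(\zp)|\le\|\zp-x_p^\star\|\le R$, we obtain
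\begin{equation}\label{eq:slice}
\Gamma_p(Z_p)^2\le2\gamma_D^2\int\bigl(G_\theta(0)^2+I_\theta\bigr)\,d\varsigma(\theta).
\end{equation}

The point $x_p^\star$ is $\F$-measurable, so \eqref{eq:split} applies to the functions above. It gives $\E[G_\theta(0)^2\mid\F]\le v_p$. Next, $|\sgn(w_\theta-t)-\sgn(w_\theta)|\le2\cdot\mathbf 1\{|w_\theta|\le|t|\}$, and this slab has $\omega$-measure at most $C|t|$. Its $\bar\nu_p$-measure is therefore at most $\min\{1,A_p(C|t|)^{1/2}\}$. As $A_p\ge1$,
\[
\E[I_\theta\mid\F]\le8v_p\int_0^R\min\bigl\{1,A_p(Ct)^{1/2}\bigr\}\frac{dt}t\le C(1+\log A_p)\,v_p .
\]
Substituting these two bounds in \eqref{eq:slice} proves (ii).
\end{proof}

\subsection{Analysis of the Weights}

For likelihood weights we may assume $\Lambda<\infty$, since otherwise $\xi=1$ and \eqref{eq:slow} suffices. Let $\mu$ be the law of $(x_p,u_p)$ for a uniform index $p$, and let $\hat\mu$ be the empirical measure of the pairs $(\xp^{(i)},\upa^{(i)})$. For uniform $p$, the patch $y_p$ has density $\varrho(\yp)=\int f(\yp-\upa)\,d\mu$. On $\{\varrho>0\}$, put $W=\bar f/\varrho\ge1$. Then
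\begin{equation}\label{eq:W}
\avg\E\,W(y_p)=\int_{\{\varrho>0\}}\bar f\le\Lambda .
\end{equation}

\begin{lemma}[Likelihood weights]\label{lm:lik}
Under the assumption on the noise, the weights \eqref{eq:lik} admit a splitting in which $\F$ is generated by $y$, $\bar\nu_p=\pi_{y_p}$, and
\[
\avg\E\,e_p\le C\bigl(\Lambda/N+\eta^2+\E h^2(f,\tilde f)\bigr)
\]
for a universal constant $C$. If $\tilde f=f$ and $\eta=0$, then $e_p\le2W(y_p)/N$.
\end{lemma}

\begin{proof}
\emph{Sampling error.} Let $\phi$ be a bounded function of $(\xp,\upa)$. Given the training images, $\hat\mu(\phi)$ is an average of $m$ independent terms, so its expected conditional variance is at most $\mu(\phi^2)/m$. By \eqref{eq:tau}, the variance of its conditional mean is at most $\tau\mu(\phi^2)/(n|P|)$. Hence
\begin{equation}\label{eq:var}
\E\bigl(\hat\mu(\phi)-\mu(\phi)\bigr)^2\le\mu(\phi^2)/N .
\end{equation}

Fix $\yp$ with $\varrho(\yp)>0$ and $\bar f(\yp)<\infty$, and put $w(\upa)=f(\yp-\upa)/\varrho(\yp)$. Then $w\le W(\yp)$ on $U$. For a function $\phi$ of $\xp$, Bayes' formula reads $\pi_{\yp}(\phi)=\mu(w\phi)$. Define $Z_{\yp}(\phi)=(\hat\mu-\mu)(w\phi)$. By \eqref{eq:var},
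\begin{equation}\label{eq:Z}
\E\,Z_{\yp}(\phi)^2\le\mu(w^2\phi^2)/N\le W(\yp)\,\pi_{\yp}(\phi^2)/N .
\end{equation}
Let $\hat\pi_{\yp}$ and $\tilde\pi_{\yp}$ be the probability measures $\sum_i\alpha_i(\yp)\delta_{\xp^{(i)}}$ built from $f$ and $\tilde f$, respectively. We have $\hat\mu(w\phi)=\hat\mu(w)\hat\pi_{\yp}(\phi)$, also when $\hat\mu(w)=0$, and $\hat\mu(w)=1+Z_{\yp}(1)$. Therefore $\hat\pi_{\yp}-\pi_{\yp}=Z_{\yp}-Z_{\yp}(1)\hat\pi_{\yp}$. We obtain a splitting with $Z_p=Z_{y_p}$, $v_p=W(y_p)/N$ and
\begin{equation}\label{eq:T}
T_p=-Z_p(1)\hat\pi_{y_p}+(\pi_{y_p}-\nu_p)+(\tilde\pi_{y_p}-\hat\pi_{y_p}).
\end{equation}
By \eqref{eq:Z}, the squared norm of the first term has conditional mean at most $v_p$. This proves the last claim of the lemma. By \eqref{eq:W}, $\avg\E v_p\le\Lambda/N$. The second term of \eqref{eq:T} contributes $\eta^2$.

\emph{Error in the noise model.} It remains to bound the third term. Define vectors $g,\tilde g\in\R^m$ by $g_i=(f(\yp-\upa^{(i)})/m)^{1/2}$ and $\tilde g_i=(\tilde f(\yp-\upa^{(i)})/m)^{1/2}$, and put $\hat\varrho(\yp)=\|g\|^2$. Let $o$ and $\tilde o$ be the unit vectors formed by the square roots of the two sets of weights. Then $g=\|g\|o$ and $\tilde g=\|\tilde g\|\tilde o$, so
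\[
\|g\|\,\|o-\tilde o\|\le\|g-\tilde g\|+\bigl|\|\tilde g\|-\|g\|\bigr|\le2\|g-\tilde g\|.
\]
Also, $t(\yp):=\|\tilde\pi_{\yp}-\hat\pi_{\yp}\|_1\le\sum_i|o_i^2-\tilde o_i^2|\le2\|o-\tilde o\|$. Hence, for every training set,
\[
\int\hat\varrho\,t^2\,d\yp\le16\int\|g-\tilde g\|^2\,d\yp=16\,h^2(f,\tilde f).
\]
On $\{\varrho>0\}$ we have $\hat\varrho=\varrho\,(1+Z_{\yp}(1))$, and so
\[
\varrho\le2\hat\varrho+2(\varrho^{1/2}-\hat\varrho^{1/2})^2\le2\hat\varrho+2\varrho Z_{\yp}(1)^2 .
\]
Using $t\le2$, \eqref{eq:Z} and \eqref{eq:W}, we conclude that
\[
\avg\E\,t(y_p)^2=\E\int\varrho\,t^2\,d\yp\le32\,\E h^2(f,\tilde f)+8\Lambda/N .
\]
This step does not require $\tilde f$ to be independent of the sampled patches.
\end{proof}

\begin{lemma}[KRR weights]\label{lm:krr}
Under the hypotheses of Theorem~\ref{th:krr}, we have $\|\nu_p\|_2\le A$, and there is a splitting with $\|\bar\nu_p\|_2\le A$ and $\avg\E\,e_p\le C(\tau_0+A^2)N_q^{-1/2}$ for a universal constant $C$.
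\end{lemma}

\begin{proof}
The operator estimates follow \cite{crr16,cbr19}. Write $k_{\yp}=k(\yp,\cdot)$. Since $\|k_{\yp}\|_\G\le1$, we have $\|\pi_{\yp}\|_2\le A$ almost surely. Define
\[
S_y=\avg k_{y_p}\otimes k_{y_p},\qquad S=\E S_y,\qquad \widehat S=\frac1m\sum_ik_{\yp^{(i)}}\otimes k_{\yp^{(i)}} .
\]
The definition of $q$ reads $q=|P|\,\E\|S_y-S\|_{\rm HS}^2$. Conditioning on the training images as in \eqref{eq:var} gives $\E\|\widehat S-S\|_{\rm HS}^2\le1/m+q/(n|P|)\le1/N_q$.

Let $\E_{\yp}$ denote the average over a uniformly chosen patch of the test image, with the training data fixed. We have $\E_{\yp}g(\yp)^2=\langle g,Sg\rangle_\G$ for $g\in\G$. Writing $S=\widehat S+(S-\widehat S)$ yields
\begin{equation}\label{eq:Q}
\E_{\yp}\bigl[((\widehat S+\lambda)^{-1}g)(\yp)^2\bigr]\le Q\|g\|_\G^2,\qquad Q=\frac1{4\lambda}+\frac{\|\widehat S-S\|_{\rm HS}}{\lambda^2}.
\end{equation}
The choice of $\lambda$ gives $\E Q^2\le CN_q$. The weights \eqref{eq:krr} can be written as $\alpha_i=m^{-1}(\widehat S+\lambda)^{-1}k_{\yp^{(i)}}$. We split
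\[
Z_p=\sum_i\alpha_i(y_p)\bigl(\delta_{\xp^{(i)}}-\pi_{\yp^{(i)}}\bigr),\qquad T_p=\sum_i\alpha_i(y_p)\pi_{\yp^{(i)}}-\pi_{y_p}.
\]

For $g\in\G$ we have $\sum_ig(\yp^{(i)})\alpha_i-g=-\lambda(\widehat S+\lambda)^{-1}g$. Apply this identity and \eqref{eq:Q} to each coordinate of $\yp\mapsto d\pi_{\yp}/d\omega$ in an orthonormal basis of $L^2(\omega)$, and sum. This gives
\[
\avg\E\|T_p\|_1^2\le\avg\E\|T_p\|_2^2\le A^2\lambda^2\,\E Q\le CA^2N_q^{-1/2}.
\]

Let $\F$ be generated by $y$, the degraded training images and the sampled indices. For $j\in\{1,\dots,n\}\times P$, let $\yp_j$ be the corresponding degraded patch, and let $m_j$ be the number of times that $j$ is drawn. Its total weight is $\beta_j=(m_j/m)(\widehat S+\lambda)^{-1}k_{\yp_j}$. Given $\F$, the clean training images are independent, and $Z_p(\phi)$ is centered by between-locality. So \eqref{eq:tau0} gives
\[
\E[Z_p(\phi)^2\mid\F]\le\tau_0\sum_j\beta_j(y_p)^2\,\pi_{\yp_j}(\phi^2).
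\]
This is \eqref{eq:split}, with $v_p=\tau_0\sum_j\beta_j(y_p)^2$ and with $\bar\nu_p$ a mixture of the $\pi_{\yp_j}$. In particular $\|\bar\nu_p\|_2\le A$.

By \eqref{eq:Q}, $\avg\E v_p\le\tau_0\E[VQ]$, where $V=\sum_j(m_j/m)^2$. We have $V=1/m+2m^{-2}\sum_{i<i'}\chi_{ii'}$, where $\chi_{ii'}$ indicates that draws $i$ and $i'$ coincide. These indicators are pairwise independent with mean $1/(n|P|)$. Thus $\E V\le1/N_q$ and $\Var V\le2/(m^2n|P|)\le N_q^{-2}$. By Cauchy--Schwarz, $\E[VQ]\le CN_q^{-1/2}$.
\end{proof}

\subsection{Generalization Bound}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (a) follows from \eqref{eq:slow}, Lemma~\ref{lm:modulus}(i) and Lemma~\ref{lm:lik}.

For (b) in case (S), the same two lemmas bound $\avg\E\Gamma_p^2$ with $a=1$, and we apply \eqref{eq:slow} and \eqref{eq:fast} with $\kappa_p=\kappa$. In case (E), the measure $\pi_{\yp}$ is a conditional average of the measures $\nu_p^y$, so $\|\pi_{\yp}\|_2\le A$ almost surely. We then use Lemma~\ref{lm:modulus}(ii) in place of (i), and Lemma~\ref{lm:curv} provides $\kappa_p$. In both cases, if $\xi=1$ the claim is the bound $\Risk\le Cc_1$ from \eqref{eq:slow}.

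For (c), Bayes' formula shows that $\pi_{\yp}$ is at most $W(\yp)$ times the law of a uniformly chosen clean patch. So $\nu_p=\bar\nu_p=\pi_{y_p}$ has $\|\cdot\|_2$ norm at most $A_p=A_0W(y_p)$. Lemma~\ref{lm:curv} gives $1/\kappa_p\le CA_p^4$. Since $1+\log A_p\le A_p$, Lemmas~\ref{lm:modulus}(ii) and~\ref{lm:lik} give $\E[\Gamma_p^2\mid y]\le CA_pW(y_p)/N$. By \eqref{eq:fast},
\[
\Risk\le CA_0^5\,\avg\E\,W(y_p)^6/N .
\]
Put $b=\sup_{\upa\in U}\|\upa\|$. For $\upa,\upa'\in U$ we have $f(\yp-\upa)/f(\yp-\upa')\le\exp((2b\|\yp\|+b^2/2)/s^2)$, and so $W(\yp)$ obeys the same bound. As $\|y_p\|\le b+\|\varepsilon_p\|$, the sixth moment of $W(y_p)$ is bounded in terms of $b/s$ and $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:krr}]
Lemmas~\ref{lm:modulus} and~\ref{lm:krr} give $\avg\E\Gamma_p^2\le CN_q^{-1/2}$ in all cases. The bounds that involve $c_a$ and $c_1$ follow from \eqref{eq:slow}. The bound $CN_q^{-1/2}$ follows from \eqref{eq:fast}. For the Euclidean loss, the strong convexity comes from Lemma~\ref{lm:curv}, since $\|\nu_p\|_2\le A$.
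\end{proof}

\subsection{The Constant $\Lambda$}

\begin{lemma}\label{lm:Lambda}
Let $f=f_1^{\otimes d}$ with $f_1$ bounded and unimodal. If $U$ lies in an axis-parallel box with side lengths $l_j$, then $\Lambda\le\prod_j(1+l_j\|f_1\|_\infty)$. For $\mathcal N(0,s^2I)$ noise the box may be rotated, and $\Lambda$ is at most $2^d$ times the covering number of $U$ by balls of radius $s$.
\end{lemma}

\begin{proof}
The supremum of the translates of $f_1$ over an interval of length $l$ consists of the two monotone parts of $f_1$, separated by a plateau of length $l$. Its integral is $1+l\|f_1\|_\infty$. Taking products gives the first claim. The Gaussian density is rotation invariant, with $\|f_1\|_\infty\le1/(2s)$. A ball of radius $s$ therefore has $\Lambda\le2^d$, and $\Lambda$ is subadditive in $U$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{th:lower}}

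The set $B_0\mathcal B$ lies in a rotated box whose nonzero side lengths are $4rb_j$. Lemma~\ref{lm:Lambda} gives $\Lambda\le2^D\Lambda_0$.

\paragraph{Construction.} Let $\vp_0$ be the center of $\mathcal B$, let $e$ be a unit vector in $\ker B_0$, and let $e_j$ be the right singular vectors associated with the $b_j$. Let $\vp_1,\dots,\vp_J$ list the points $\vp_0+\sum_jt_je_j$, where $t_j$ ranges over the multiples of $8\sqrt d\,s/b_j$ in $[0,r/(4\sqrt D)]$. Then
\[
J=\prod_j\Bigl(1+\Bigl\lfloor\frac{rb_j}{32\sqrt{dD}\,s}\Bigr\rfloor\Bigr),\qquad c(D,d)\,\Lambda_0\le J\le\Lambda_0 .
\]
These points are within $r/4$ of each other and satisfy $\langle\vp_l-\vp_0,e\rangle=0$. Their images under $B_0$ are at least $8\sqrt d\,s$ apart.

Put $g=1+\lfloor(\tau-1)J\rfloor$, and divide $P$ into $\lceil|P|/g\rceil$ groups of size at most $g$. Write $G(p)$ for the group of $p$. Let $\delta=\frac18\min\{1,J/N\}^{1/2}$. For $\theta\in\{-1,1\}^J$, draw an image as follows. Take uniform labels $l_p\in\{1,\dots,J\}$ and, for each group $G$ and label $l$, a sign $t_{G,l}$ with mean $\delta\theta_l$, all independent. Set
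\[
x_p=\vp_{l_p}+r\,t_{G(p),l_p}\,e\in\mathcal B .
\]

\paragraph{These laws belong to $\mathcal P$.} The patches $y_p=B_0\vp_{l_p}+\varepsilon_p$ are independent and identically distributed. Their law does not depend on $\theta$, and they are independent of the signs $t_{G,l}$. Let $\varpi_l(y_p)=\mathbb P(l_p=l\mid y_p)$. Given $y$, the patch $x_p$ equals $\vp_l\pm re$ with probability $\varpi_l(y_p)(1\pm\delta\theta_l)/2$. So between-locality holds.

Since $u_p=B_0x_p$, it suffices to check \eqref{eq:tau} for functions $\phi$ of $x_p$. Patches in different groups are independent. Two distinct patches in a group $G$ are independent given the signs, with common conditional mean $J^{-1}\sum_l\phi(\vp_l+rt_{G,l}e)$. The covariance is the variance of this mean, which is at most $\E\phi(x_p)^2/J$. So \eqref{eq:tau} holds with constant $1+(g-1)/J\le\tau$.

\paragraph{Each $\theta_l$ is hard to test.} Reveal to the estimator the sampled indices, all the labels and all the noise. Their law does not depend on $\theta$. The data then depend on $\theta_l$ only through the distinct signs with label $l$ that were sampled. Their number $n_l$ satisfies
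\[
\E n_l\le\min\bigl\{m/J,\ n|P|/J,\ n\lceil|P|/g\rceil\bigr\}.
\]
If $\tau\le2$, the second entry is at most $2n|P|/(\tau J)$. If $\tau>2$, then $g\ge(\tau-1)J$ and $(\tau-1)J\le|P|$, so the third entry is at most $4n|P|/(\tau J)$. In both cases,
\[
\E n_l\le\frac4J\min\{m,\,n|P|/\tau\}\le\frac{8N}J .
\]
The Kullback--Leibler divergence between signs with means $\delta$ and $-\delta$ is at most $4\delta^2$. Flipping $\theta_l$ therefore changes the law of the data by a divergence of at most $32\delta^2N/J\le1/2$. By Pinsker's inequality, when $\theta$ is uniform, every guess of $\theta_l$ is wrong with probability at least $1/4$.

\paragraph{Good test images.} Put $\bar x_p=\sum_l\varpi_l(y_p)\vp_l$. Then $y-B\bar x=\E[\varepsilon\mid y]$, whose mean squared norm is at most $s^2d|P|$. So the event $E=\{\|y-B\bar x\|\le\sigma\}$ has probability at least $3/4$. On $E$, every image with patches $\bar x_p+\gamma_pe$, $|\gamma_p|\le r$, lies in $\Cset(y)$.

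Let $\hat l_p$ index the point $B_0\vp_l$ nearest to $y_p$. Then
\[
\E[1-\varpi_{\hat l_p}(y_p)]=\mathbb P(\hat l_p\ne l_p)\le\mathbb P(\|\varepsilon_p\|\ge4\sqrt d\,s)\le1/16 .
\]
By Markov's inequality, $E_p=E\cap\{\varpi_{\hat l_p}(y_p)\ge3/4\}$ has probability at least $1/2$. The conditional mean of the sign of patch $p$ is $\zeta_p=\delta\sum_l\varpi_l(y_p)\theta_l$. On $E_p$, it satisfies $\theta_{\hat l_p}\zeta_p\ge\delta/2$.

\paragraph{From testing to excess risk.} Given an estimator, let $\hat t_p=\sgn\langle\hat x_p-\vp_0,e\rangle$. The conditional excess risk $\Delta=F(\hat x)-F(x^\star)$ is always nonnegative.

For the squared loss, the posterior mean $(\bar x_p+r\zeta_pe)_p$ is feasible on $E$. On this event,
\begin{equation}\label{eq:lowsq}
\Delta=\avg\|\hat x_p-\bar x_p-r\zeta_pe\|^2\ge r^2\avg\zeta_p^2\,\mathbf 1\{\hat t_p\ne\sgn\zeta_p\}.
\end{equation}

For (a), fix a smooth $\chi:\R^D\to[0,1]$ that equals $1$ on $\{\|\zp\|\le1/2\}$ and $0$ on $\{\|\zp\|\ge1\}$. Set
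\[
\ell(\zp,\xp)=r^a\bigl(1-\chi((\zp-\xp)/r)\bigr).
\]
For $\beta=D/2+a$ and $r\le1$, rescaling the Fourier transform gives $\|r^a\chi(\cdot/r)\|_{W_2^\beta(\R^D)}\le\|\chi\|_{W_2^\beta(\R^D)}$. So $\ell$ has order $a$, with a norm bounded independently of $r$.

The patch $\hat x_p$ is at distance at least $r$ from every point $\vp_l-r\hat t_pe$. Its conditional risk is therefore at least $r^a(1-\hat t_p\zeta_p)/2$. The patch $\bar x_p+r\sgn(\zeta_p)e$ has conditional risk $r^a(1-|\zeta_p|)/2$, and these patches form a feasible image on $E$. On this event,
\begin{equation}\label{eq:lowa}
\Delta\ge r^a\avg|\zeta_p|\,\mathbf 1\{\hat t_p\ne\sgn\zeta_p\}.
\end{equation}

Now take $\theta$ uniform. The test image $y$ is independent of $\theta$ and the training data, so $\mathbb P(\hat t_p\ne\theta_{\hat l_p}\mid y)\ge1/4$. Restrict the $p$-th terms of \eqref{eq:lowsq} and \eqref{eq:lowa} to $E_p$. The average of $\Risk$ over $\theta$ is then at least $r^2\delta^2/32$ for the squared loss, and at least $r^a\delta/16$ for the loss of order $a$. Since $J\ge c\Lambda_0$, this proves (a) and (b).

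\paragraph{Proof of (c).} For $z\in\X$, the vector $\mathbf 1-z$ is nonnegative. On each block, its Euclidean norm is at most its sum, and hence at most $D$ times its average. Thus $\|\mathbf 1-z\|\le D\|B(\mathbf 1-z)\|$. The entries of $\mathbf 1-x$ lie in $[0,4r]$, and $\|y-Bz\|\le\sigma+\|\varepsilon\|$ for $z\in\Cset(y)$. For such $z$,
\[
\|\mathbf 1-z\|\le D\bigl(4r\sqrt{d|P|}+2\|\varepsilon\|+\sigma\bigr).
\]
Since $\diam\X=2\sqrt{D|P|}$ and $s\le r$, this gives $c_1\le Cr$. By Jensen's inequality, $c_a\le c_1^a\le Cr^a$. \qed

\subsection{Proof of Proposition~\ref{pr:two}}

Here $\Cset(y)=\X$. For $|\theta|\le1/4$, let $\omega_\theta$ have density $1+\theta\xp_1$ with respect to $\omega$, and put $\Phi_\theta(\zp)=\int\|\zp-\xp\|\,d\omega_\theta(\xp)$. By symmetry and convexity, $\Phi_\theta(0)=\Phi_0(0)=\min\Phi_0$.

Along the first coordinate axis, the derivative of $\Phi_\theta$ at $0$ is $-\theta c'$, where $c'=\int\xp_1^2/\|\xp\|\,d\omega\in(0,1]$. The second derivative is at most $c''=1+2\sup_{\zp}\int\|\zp-\xp\|^{-1}d\omega$, which is finite because $D\ge2$. A step of size $\theta c'/c''$ stays in the cube and shows that $\min\Phi_\theta\le\Phi_0(0)-(c'\theta)^2/(2c'')$. Since $\Phi_\delta+\Phi_{-\delta}=2\Phi_0$, for all $\zp\in[\X]$ and $0<\delta\le1/4$ we have
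\begin{equation}\label{eq:sep}
(\Phi_\delta(\zp)-\min\Phi_\delta)+(\Phi_{-\delta}(\zp)-\min\Phi_{-\delta})\ge(c'\delta)^2/c'' .
\end{equation}

(a) Divide $P$ into groups of size $\tau$. Independently for each group, draw one patch from $\omega_\theta$ and copy it to all positions in the group. As $y=\varepsilon$, between-locality holds with $\pi_{\yp}=\omega_\theta$. Condition \eqref{eq:tau} holds, and $q\le1$ because the $y_p$ are independent.

The sample contains at most $\min\{m,n|P|/\tau\}\le2N$ independent draws from $\omega_\theta$. Take $\theta=\pm\delta$ with $\delta=(32N)^{-1/2}$. This is at most $1/4$, because $N\ge1/2$. The divergence per draw is at most $\chi^2(\omega_\delta,\omega_{-\delta})\le8\delta^2$, so the two laws of the data have divergence at most $1/2$. By Pinsker's inequality, their common part has mass at least $1/2$. Integrating \eqref{eq:sep} over this common part shows that the two excess risks sum to at least $c/N$.

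(b) Choose $\yp_0,\yp_1$ such that $k_{\yp_0}$ and $k_{\yp_1}$ are linearly independent. With probability $1/(2n)$, let all the patches of $y$ equal $\yp_1$, and otherwise let them all equal $\yp_0$. Given $y$, draw the clean patches independently, from $\omega_\theta$ in the first case and from $\omega$ in the second, where $\theta=\pm1/4$. Interpolation at two points shows that the assumption of Theorem~\ref{th:krr} holds, with $\tau_0=1$ and with $A$ depending only on $k$.

We have $q=|P|\,\E\|S_y-S\|_{\rm HS}^2\le|P|/n$, and so $1/N_q\le3/n^2$. With probability at least $1/2$, no training image contains $\yp_1$, and on this event the law of the data does not depend on $\theta$. The test image contains $\yp_1$ with probability $1/(2n)$. By \eqref{eq:sep}, the two excess risks sum to at least $c/n\ge cN_q^{-1/2}/\sqrt3$. \qed

\end{document}
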